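# Better connected can mean slower mixing for semi-regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a graph with prescribed degrees should be wired so that diffusion on it reaches equilibrium as early as possible, and whether algebraic connectivity (AC) points to the right wiring. Degrees are bounded and at least 2, and the average degree stays away from 2. We prove that the distance to equilibrium cannot tend to zero before time $(1-o(1))\log n/\eta$, where $\eta$ is an explicit function of the degrees at the ends of the edges. This speed limit is sharp. Random lifts of a fixed graph attain it exactly when that graph is regular or semi-regular bipartite. We deduce the optimal mixing time for given degree frequencies, and show that irregular graphs attain it only if their AC tends to zero. Finally, let two degrees $d_1<d_2$ carry equally many edge ends. Among random lifts, the semi-regular bipartite wiring then mixes the slowest. Yet if $(\sqrt{d_1-1}-1)(\sqrt{d_2-1}-1)>1$, it achieves asymptotically the highest AC of all graphs with these degrees.

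## 1. Introduction

Diffusion on a graph with Laplacian $L$ is described by $P_t=e^{-tL}$, the transition matrix of a walk that crosses each incident edge at rate one. Its speed is often measured by the algebraic connectivity $\mu$, the second smallest eigenvalue of $L$.

A graph is *semi-regular bipartite* if every edge joins a vertex of degree $d_1$ to one of degree $d_2>d_1$. Kolokolnikov [1] computed that random semi-regular bipartite (RSRB) graphs have limiting AC

$$\mu_*=\frac{d_1+d_2}{2}-\sqrt{\Big(\frac{d_2-d_1}{2}\Big)^2+(\alpha+\beta)^2},\qquad \alpha=\sqrt{d_1-1},\quad\beta=\sqrt{d_2-1}.\tag{1}$$

He found that they beat regular graphs at average degrees 3 to 7. In his computations they also beat random graphs in which two degrees are wired without regard to type.

AC gives the final rate of decay to equilibrium. The time needed to get there is the mixing time

$$t_{\rm mix}(\varepsilon)=\inf\{t:\ \|P_t(x,\cdot)-\text{uniform}\|_{TV}\le\varepsilon\ \text{ for all }x\},\qquad 0<\varepsilon<1.$$

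So we ask: *once the degrees are fixed, which wiring mixes fastest, and is it the one with the highest AC?*

Fix $\Delta$. Call a finite graph *admissible* if it is simple and connected, its degrees $d_u$ lie in $[2,\Delta]$, and its average degree $d=2m/n$ exceeds 2. The *type* of an edge $uv$ is the pair $\{d_u,d_v\}$. Define

$$\eta(G)=\frac1n\sum_{uv\in E}\Big(1-\frac1{d_u}-\frac1{d_v}\Big)\log\big[(d_u-1)(d_v-1)\big].\tag{2}$$

This depends only on the proportions of edges of each type.

**Main Result 1.1.** *(a) For admissible graphs with $n\to\infty$ and $d$ bounded away from 2, and for fixed $\varepsilon$,*

$$t_{\rm mix}(\varepsilon)\ge(1-\varepsilon-o(1))\frac{\log n}{\eta}.$$

*If $\mu\log n\to\infty$, as it does for expanders, the factor improves to $1-o(1)$.*

*(b) For every admissible $G_0$ there is a sequence of admissible graphs with the same proportions of edge types such that $t_{\rm mix}(\varepsilon)\sim\log n/\eta(G_0)$ for every $\varepsilon$.*

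For regular graphs, $\eta=(d-2)\log(d-1)$. That case is classical, and the bound is attained by random regular and Ramanujan graphs [2, 3]. For irregular graphs, mixing is known to occur at an entropic time in the configuration model [4, 5] and in random lifts [6, 7]. These works use discrete time. The entropy there is defined through an infinite tree, and the lower bounds concern one model, or the lifts of one graph.

The closest explicit estimate we know is that of Ben-Hamou, Lubetzky and Peres [5], who bound the entropy on a Galton–Watson tree by that of the non-backtracking walk. This corresponds to replacing the first factor in (2) by 1. Result 1.1 needs no randomness and has the optimal constant.

To see which wirings reach the limit, we use the following standard model.

**Random lift model.** Fix an admissible base graph $B$. Replace each vertex by a fibre of $N$ vertices, and each edge by an independent uniform perfect matching between the two fibres. Let $N\to\infty$.

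Let $h(B)$ be the entropy per unit time of the walk on the universal cover of $B$. It is computed in (12) below.

**Main Result 1.2.** *For every $\varepsilon$, random lifts of an admissible $B$ satisfy $t_{\rm mix}(\varepsilon)/\log n\to1/h(B)$ in probability. Moreover,*

$$(d-2)\log(d-1)\le h(B)\le\eta(B),\tag{3}$$

*and $h(B)=\eta(B)$ if and only if $B$ is regular or semi-regular bipartite.*

The new part is the upper bound with its equality case. The limit is a continuous-time version of [6, 7], which we prove for completeness. The lower bound can also be deduced from Häggström's formula for the speed of the walk [8] and Virág's inequality between speed and dimension [9].

For semi-regular bipartite graphs the rate is

$$h_*=\frac{d-2}{2}\log\big[(d_1-1)(d_2-1)\big].\tag{4}$$

We also show that uniformly random simple RSRB graphs with $d_1\ge3$ mix at time $\log n/h_*$. Since $h_*>(d-2)\log(d-1)$, they beat regular graphs of the same average degree even when that degree is high.

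Next we prescribe only the degrees. Put $\phi=\frac1n\sum_u(d_u-2)\log(d_u-1)$. Then

$$\eta=\phi-\frac1n\sum_{uv\in E}\Big(\frac1{d_u}-\frac1{d_v}\Big)\log\frac{d_v-1}{d_u-1},\tag{5}$$

so every edge between unequal degrees lowers the speed limit.

**Main Result 1.3.** *Consider admissible graphs with the degree frequencies of a fixed admissible $G_0$. They obey Result 1.1(a) with $\phi$ in place of $\eta$, and some sequence of them has $t_{\rm mix}(\varepsilon)\sim\log n/\phi$ for every $\varepsilon$. If $G_0$ is not regular, every sequence with $t_{\rm mix}(\varepsilon)\le(1+o(1))\log n/\phi$ for one fixed $\varepsilon$ has $\mu\to0$.*

Call an admissible graph *balanced* if it has $n_1$ vertices of degree $d_1$, $n_2$ of degree $d_2>d_1$, no others, and $n_1d_1=n_2d_2$. These are the rewirings of RSRB graphs. Let $\theta$ be the fraction of edges joining unequal degrees, so that $\theta=1$ means semi-regular bipartite.

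**Main Result 1.4.** *Fix $2\le d_1<d_2$.*

*(a) Every balanced $B$ has $h(B)\ge h_*$, with equality only when $\theta=1$.*

*(b) If $\mu_*>1$, there is $c>0$ such that all balanced graphs satisfy*

$$\mu\le\mu_*-c\,(1-\theta)+o(1)\qquad(n\to\infty).$$

*Random lifts of $K_{d_1,d_2}$ have $\mu\to\mu_*$ in probability.*

The condition $\mu_*>1$ is equivalent to $(\alpha-1)(\beta-1)>1$. It holds when $d_1\ge5$, when $d_1=4$ and $d_2\ge7$, and when $d_1=3$ and $d_2\ge13$. In these cases *the wiring with the highest AC is the slowest of all random lifts with the same degrees.* Section 3 shows that (b) fails for $(2,6)$.

The following table evaluates the formulas. The mixing time is $\log n$ divided by the rate.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $(d_1,d_2)$ | (2,6) | (3,6) | (3,15) | (4,12) | (4,28) | (6,12) |
| AC, regular | 0.172 | 0.536 | 1.000 | 1.528 | 2.101 | 2.708 |
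| AC, bipartite ($\mu_*$) | 0.196 | 0.554 | 1.089 | 1.559 | 2.144 | 2.689 |
| rate, regular | 0.693 | 2.197 | 4.159 | 6.438 | 8.959 | 11.675 |
| rate, bipartite ($h_*$) | 0.805 | 2.303 | 4.998 | 6.993 | 10.986 | 12.022 |
| rate, best rewiring ($\phi$) | **1.609** | **2.608** | **6.296** | **7.643** | **12.634** | **12.285** |

For $(2,6)$, the best rewiring halves the mixing time while its AC tends to zero.

## 2. Derivation of main results

**A convex function.** On $(0,1)^2$ let

$$J(x,y)=(1-x-y)\log\frac{(1-x)(1-y)}{xy},$$

so that $n\eta=\sum_{uv\in E}J(1/d_u,1/d_v)$. The second differential of $J$ is

$$(1-x+y)\Big(\frac{dx}{1-x}+\frac{dy}{y}\Big)^2+(1+x-y)\Big(\frac{dx}{x}+\frac{dy}{1-y}\Big)^2.$$

Hence $J$ is convex, with positive definite Hessian wherever $x+y\ne1$. The mean of $1/d_u$ over directed edges $(u,v)$ is $1/d$, so Jensen's inequality gives

$$\eta\ge\tfrac d2J(1/d,1/d)=(d-2)\log(d-1),\tag{6}$$

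strictly unless the graph is regular. Direct expansion gives

$$\tfrac12J(x,x)+\tfrac12J(y,y)-J(x,y)=(y-x)\log\frac{(1-x)y}{x(1-y)}\ \ge 0,\tag{7}$$

with equality only for $x=y$. Summing (7) over edges gives (5).

**An exact entropy formula.** Let $G$ be admissible, with universal covering tree $T$. We stop the walk on $T$ at an independent exponential time of rate $s\in(0,1]$. The resulting formula is a finite-time relative of the conductance formula of Lyons, Pemantle and Peres [10].

Put $\mathcal G=(L_T+s)^{-1}$ and $C_u=1/\mathcal G(u,u)$. The stopped walk from $x$ has law $s\mathcal G(x,\cdot)$. The probability of reaching $y$ from $x$ before stopping is $F(x,y)=C_y\mathcal G(x,y)$, and $F$ is multiplicative along geodesics. These quantities are invariant under deck transformations, so those attached to a vertex or an edge descend to $G$.

For an edge $uv$ write $a=F(v,u)$ and $b=F(u,v)$. Both lie in $(0,1)$. The equation for $\mathcal G(\cdot,u)$ at $u$ gives

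$$C_u=s+\sum_{v\sim u}(1-F(v,u)).$$

The equation for $\mathcal G(\cdot,v)$ at $u$ gives $1/b=d_u+s-\sum_{z\sim u,\,z\ne v}F(z,u)=C_u+a$. Thus $C_u=(1-ab)/b$, and likewise $C_v=(1-ab)/a$. Define

$$p_{uv}=\frac{1-a}{C_u},\qquad q_{uv}=\frac{(1-a)(1-b)}{1-ab},\qquad \lambda_{uv}=\log\frac1{ab}=\log\Big(1+\frac{C_u}{a}\Big).\tag{8}$$

Using $1-p_{uv}=(1-b)/(1-ab)$, we find

$$\begin{gathered}\sum_{v\sim u}p_{uv}=1-\frac{s}{C_u},\qquad q_{uv}=1-p_{uv}-p_{vu}=C_u\,p_{uv}(1-p_{uv}),\\ \lambda_{uv}=\log\frac{(1-p_{uv})(1-p_{vu})}{p_{uv}\,p_{vu}}.\end{gathered}\tag{9}$$

In particular $q_{uv}\lambda_{uv}=J(p_{uv},p_{vu})$.

Let $\mathcal H_s$ be the entropy of $s\mathcal G(x,\cdot)$, averaged over one lift $x$ of each vertex of $G$. We claim that

$$\mathcal H_s=\frac1{sn}\sum_{uv\in E}J(p_{uv},p_{vu})+\frac1n\sum_u\log\frac{C_u}{s}.\tag{10}$$

Since $\mathcal G(x,y)^2=F(x,y)F(y,x)/(C_xC_y)$, we have

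$$-\log\big(s\mathcal G(x,y)\big)=\frac12\sum_{e\in[x,y]}\lambda_e+\frac12\log\frac{C_x}{s}+\frac12\log\frac{C_y}{s}.$$

Both ends of the walk project to uniform vertices of $G$. This accounts for the last sum in (10).

For the first sum, delete an edge $uv$ of $T$ and call the two sides $T_u,T_v$. Put $\sigma_u=s\sum_{x\in T_u}F(x,u)$, and define $\sigma_v$ likewise. Since $s\mathcal G$ is symmetric and stochastic,

$$\sigma_u+a\sigma_v=C_u,\qquad \sigma_v+b\sigma_u=C_v.$$

So $\sigma_u=1/b-1$ and $\sigma_v=1/a-1$. For $x\in T_u$ and $y\in T_v$ we have $\mathcal G(x,y)=F(x,u)\mathcal G(u,v)F(y,v)$, where $\mathcal G(u,v)=ab/(1-ab)$. Therefore

$$\sum_{x\in T_u,\ y\in T_v}s\mathcal G(x,y)=\frac{q_{uv}}{s}.$$

Now consider triples $(x,y,e)$ with $e$ a directed edge of the geodesic from $x$ to $y$. The deck group acts freely on vertices and on directed edges. A sum over orbits of triples can thus be computed by fixing the lift of $e$ instead of that of $x$. Each directed edge of $G$ contributes $q_e\lambda_e/(2sn)$, which proves (10).

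**The key inequality.** By (9), the partial derivatives of $J$ at $(p_{uv},p_{vu})$ are $-(\lambda_{uv}+C_u)$ and $-(\lambda_{uv}+C_v)$. Bound $J(1/d_u,1/d_v)$ below by the tangent plane at that point, and sum over edges:

$$n\eta-\sum_{uv\in E}J(p_{uv},p_{vu})\ \ge\ \sum_u\sum_{v\sim u}(\lambda_{uv}+C_u)\Big(p_{uv}-\frac1{d_u}\Big).$$

Fix $u$. By (8), both $p_{uv}$ and $\lambda_{uv}$ are decreasing functions of the single number $a=F(v,u)$. They therefore order the neighbours of $u$ in the same way. By Chebyshev's sum inequality, the inner sum is at least

$$(\bar\lambda_u+C_u)\Big(\sum_{v\sim u}p_{uv}-1\Big)=-s\Big(1+\frac{\bar\lambda_u}{C_u}\Big),$$

where $\bar\lambda_u$ is the mean of $\lambda_{uv}$ over $v\sim u$. Also $\lambda_{uv}/C_u\le1/a\le d_v+s\le\Delta+1$ and $C_u\le\Delta+1$. Hence

$$\mathcal H_s\le\frac\eta s+\Delta+2+\log\frac{\Delta+1}{s}.\tag{11}$$

The error term does not depend on $G$.

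**Derivation of Result 1.1(a).** Suppose that $t_{\rm mix}(\varepsilon)\le c_0\log n/\eta$ along a subsequence, and fix $0<c_0<c_1<c_2<c_3<1$. By (6), $\eta$ is bounded away from zero, and it is clearly bounded above.

Let $R=s(L+s)^{-1}$ on $G$, and let $Y_0,Y_1,\ldots$ be the stationary chain with matrix $R$. Put $I_i=-\log R(Y_{i-1},Y_i)$. Projection from $T$ cannot increase entropy, so $\mathbb EI_i\le\mathcal H_s$. By (11) we can fix $s$ so small that

$$\mathbb E(I_1+\dots+I_k)\le c_2\log n,\qquad k=\lfloor c_1s\log n/\eta\rfloor.$$

The matrix $R^k$ is the average of $P_t$ over a sum of $k$ independent exponential times. That sum exceeds $t_{\rm mix}(\varepsilon)$ with probability tending to one. So every row of $R^k$ is within $\varepsilon+o(1)$ of uniform. By Fano's inequality, every row has entropy at least $(1-\varepsilon-o(1))\log n$. On the other hand,

$$-\log R^k(Y_0,Y_k)\le I_1+\dots+I_k.$$

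Taking means gives $c_2\ge1-\varepsilon$. Since $c_2$ can be arbitrarily close to $c_0$, the first claim follows.

Now assume $\mu\log n\to\infty$. One step of $Y$ travels farther than $j$ with probability at most $(\Delta/(\Delta+s))^j$, so

$$\mathbb P(I_i>y)\le\Big(\frac{\Delta}{\Delta+s}\Big)^j+\Delta^{j+1}e^{-y}.$$

Taking $j=\lfloor y/(2\log\Delta)\rfloor$ shows that $\mathbb EI_i^2$ is bounded in terms of $s$ and $\Delta$. The norm of $R$ on mean-zero functions is $s/(s+\mu)$. Hence $\operatorname{Cov}(I_i,I_j)=O\big((s/(s+\mu))^{j-i-1}\big)$ for $j>i$, and

$$\operatorname{Var}(I_1+\dots+I_k)=O(k+k/\mu)=o(\log^2n).$$

So $R^k(Y_0,Y_k)\ge n^{-c_3}$ with probability tending to one. Some row of $R^k$ then has mass $1-o(1)$ on at most $n^{c_3}$ vertices. This contradicts its being within $\varepsilon+o(1)$ of uniform, so no $c_0<1$ is possible. ∎

**Derivation of the bounds (3).** Apply the preceding formulas to $B$, which has $r$ vertices, and let $s\to0$. Every non-backtracking path in $B$ meets a vertex of degree at least 3 within $r$ steps. So each branch of $T$ contains a boundedly subdivided binary tree and is transient. Thus $a$ and $b$ have limits in $(0,1)$, and (8) and (9) persist at $s=0$. From now on $p_{uv}$ denotes the limit. We have

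$$\sum_{v\sim u}p_{uv}=1,\qquad h(B):=\lim_{s\to0}s\mathcal H_s=\frac1r\sum_{uv\in E}J(p_{uv},p_{vu}).\tag{12}$$

We check below that this is the usual entropy rate. The mean of $p_{uv}$ over directed edges is $1/d$, so Jensen's inequality gives the lower bound in (3). The upper bound follows from (11).

Suppose $h=\eta$. At $s=0$ the Chebyshev sums are nonnegative, so every tangent plane inequality is an equality. Since $p_{uv}+p_{vu}<1$, strict convexity forces $p_{uv}=1/d_u$ on every directed edge. Then (9) reads

$$1-\frac1{d_u}-\frac1{d_v}=\frac{C_u}{d_u}\Big(1-\frac1{d_u}\Big).$$

So all neighbours of any vertex share one degree. Being connected, $B$ is regular or semi-regular bipartite. Conversely, for such $B$ the symmetry of $T$ gives $p_{uv}=1/d_u$, and hence $h=\eta$. Formula (4) follows from $1/d_1+1/d_2=2/d$. ∎

**Derivation of the mixing time in Result 1.2.** Following Bordenave and Lacoin [6], we combine two facts about the regular representation of a free group.

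* *Strong convergence* (Bordenave and Collins [11]). Evaluate a fixed noncommutative polynomial with matrix coefficients at independent uniform $N\times N$ permutation matrices and their inverses, restricted to mean-zero vectors. Its norm converges in probability to its norm at the free generators.
* *Haagerup's inequality* [12]. Convolution by a function $f$ supported on words of length at most $\ell$ has norm at most $(\ell+1)^{3/2}\|f\|_2$.

Let $X_t$ be the walk on $T$, with kernel $P^T_t$. Let $H(k)$ be its entropy at time $k$, averaged over the $r$ starting vertices. The sequence $-\log P^T_k(X_0,X_k)$ is subadditive over the stationary ergodic walk on $B$. By Kingman's theorem,

$$-\tfrac1k\log P_k^T(X_0,X_k)\to h_\infty:=\lim H(k)/k\quad\text{almost surely}.\tag{13}$$

To identify the limit, let $\tau$ be exponential with rate $s$. The entropy of $\lfloor\tau\rfloor$ is $O(\log(1/s))$ as $s\to0$. The distance from $X_{\lfloor\tau\rfloor}$ to $X_\tau$ is dominated by a Poisson variable of mean $\Delta$, so each has bounded entropy given the other. Hence $\mathcal H_s=\mathbb EH(\lfloor\tau\rfloor)+O(\log(1/s))$. Multiplying by $s$ gives $h_\infty=h(B)=:h$.

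By (13), at time $k$ the walk lies with probability $1-o(1)$ in a set of $e^{(h+o(1))k}$ vertices. The same holds in every lift, so $t_{\rm mix}(\varepsilon)\ge(1-o(1))\log n/h$.

For the upper bound, fix a small $\delta>0$ and a large integer $k$. Obtain $K^T$ from $P^T_k$ by deleting the entries that exceed $e^{-(h-\delta)k}$ or join vertices at distance more than $2\Delta k$. This kernel is symmetric. By (13), its row sums are at least $1-\delta$ once $k$ is large. Its rows have $\ell^2$ norm at most $e^{-(h-\delta)k/2}$.

Assign a free generator to each edge of $B$. Non-backtracking paths become reduced words, and $K^T$ becomes an $r\times r$ matrix of convolutions, acting on disjoint copies of $T$. For large $k$, Haagerup's inequality gives

$$\|K^T\|\le r(2\Delta k+1)^{3/2}e^{-(h-\delta)k/2}<\rho:=e^{-(h-2\delta)k/2}.$$

We also require $e^{\delta k/2}\ge2$.

Let $K$ be the projection of $K^T$ to the random lift, and let $\Pi$ be the operator that averages over fibres. By strong convergence, with probability tending to one,

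$$\|K(I-\Pi)\|\le\rho.\tag{14}$$

The remainder $K'=P_k-K$ is symmetric and nonnegative, with row sums at most $\delta$. Both $K$ and $K'$ commute with $\Pi$.

Expand $P_{jk}=(K+K')^j$, and let $Q$ be the sum of the words with at most $2\delta j$ letters $K'$. The other words have total row sum at most $\mathbb P(\mathrm{Bin}(j,\delta)>2\delta j)$, which tends to zero as $j\to\infty$. By (14), every row of $Q(I-\Pi)$ has $\ell^1$ norm at most

$$\sqrt n\,2^j\rho^{(1-2\delta)j}\le\sqrt n\,e^{-jkh_\delta/2},\qquad h_\delta=(1-2\delta)(h-2\delta)-\delta.$$

Take $j=\lceil(1+\delta)\log n/(kh_\delta)\rceil$. Then the rows of $P_{jk}(I-\Pi)$ tend to zero in $\ell^1$, uniformly. The rows of $P_{jk}\Pi$ tend to uniform, because the walk on the fixed graph $B$ mixes. Letting $\delta\to0$ completes the proof. ∎

The same proof covers uniformly random simple RSRB graphs with $d_1\ge3$. Let $\Pi$ average over the two sides. Only (14) needs a new argument. Here $K^T(x,y)$ depends only on the distance and on $d_x$, so $K^T$ and $K$ are the same polynomial in the adjacency and degree matrices $A,D$. The singular value decomposition splits this pair into $2\times2$ blocks, one for each singular value, and scalar blocks $A=0$, $D=d_1$. On the tree, the singular values fill $[\beta-\alpha,\beta+\alpha]$ and the scalar block occurs [13]. Brito, Dumitriu and Harris [14] proved that, with probability tending to one, the biadjacency matrix has full rank and all its singular values except the largest lie within $o(1)$ of that interval. This gives (14).

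**Derivation of Result 1.1(b).** We use a switch that joins two disjoint connected graphs. Take an edge $uv$ of the first and an edge $u'v'$ on a cycle of the second, and replace them by $uv'$ and $u'v$. The result is simple and connected, and no degree changes.

Let $G_0$ have $m_{ij}$ edges of type $\{i,j\}$, and let $M$ be a large multiple of $(\Delta!)^2$. For each type that occurs, take a connected cyclic cover of $K_{i,j}$ with $Mm_{ij}$ edges. Join it to $G_0$ by a switch on edges of this type, with $d_u=d_{u'}$ and $d_v=d_{v'}$. The resulting graph $B_M$ has $(M+1)m_{ij}$ edges of each type, so $\eta(B_M)=\eta(G_0)$.

Each vertex outside $G_0$ has neighbours of only one degree. By (12), the mean of $p_{uv}$ over directed edges with $d_u=i$ and $d_v=j$ is therefore $1/i+O(1/M)$. Jensen's inequality within each type gives $h(B_M)\ge\eta(G_0)-o(1)$. With (3), this shows $h(B_M)\to\eta(G_0)$.

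By Result 1.2, we can choose a large lift of $B_M$ for which $t_{\rm mix}(\varepsilon)/\log n$ is within $1/M$ of $1/h(B_M)$ at both $\varepsilon=1/M$ and $\varepsilon=1-1/M$. These lifts are connected because they mix, and they form the required sequence. ∎

**Derivation of Result 1.3.** The lower bound follows from (5). For sharpness, let $G_0$ have $n_i$ vertices of degree $i$. For each degree that occurs, join to $G_0$ a connected cover of $K_{i,i}$ with $Mn_i$ vertices, switching on distinct edges of $G_0$. The degree frequencies are unchanged, and only $O(1)$ edges join unequal degrees. So $\eta\to\phi$ as $M\to\infty$. Apply Result 1.1(b) to these graphs and take a diagonal sequence.

Now let $G_0$ be irregular, and suppose $\mu$ stays away from zero along a subsequence. Let $S$ be the set of vertices of minimum degree. At least $\mu|S|(n-|S|)/n$ edges leave $S$, and this number is of order $n$. By (5), $\eta\le\phi-c$ for a constant $c>0$. The second part of Result 1.1(a) then rules out $t_{\rm mix}(\varepsilon)\le(1+o(1))\log n/\phi$. ∎

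**Derivation of Result 1.4(a).** Connectivity gives $\theta>0$, and the case $\theta=1$ is (4). So assume $0<\theta<1$. By balance, each of the types $\{d_1,d_1\}$ and $\{d_2,d_2\}$ has $(1-\theta)m/2$ edges. Let $x$ and $y$ be the means of $p_{uv}$ over directed edges of these two types. Let $x'$ and $y'$ be its means over edges directed from degree $d_1$ to $d_2$, and from $d_2$ to $d_1$. By (12),

$$(1-\theta)x+\theta x'=1/d_1,\qquad(1-\theta)y+\theta y'=1/d_2.$$

Applying convexity, then (7), then convexity again,

$$\begin{aligned}\frac2d\,h(B)&\ge\frac{1-\theta}{2}\big[J(x,x)+J(y,y)\big]+\theta J(x',y')\\&\ge(1-\theta)J(x,y)+\theta J(x',y')\\&\ge J(1/d_1,1/d_2)=\frac2d\,h_*.\end{aligned}$$

Equality in the second step needs $x=y$. Equality in the third needs $(x,y)=(1/d_1,1/d_2)$, because the Hessian is positive definite there. These cannot both hold. ∎

**Derivation of Result 1.4(b).** Let $\gamma\in(0,\alpha)$ solve $(\alpha-\gamma)(\beta-\gamma)=1$, and put $\xi=\beta-\gamma>1$. Then $\alpha=\gamma+1/\xi$ and $\beta=\gamma+\xi$, which give

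$$d_1-\gamma^2=\frac{\alpha+\beta}{\xi},\qquad d_2-\gamma^2=(\alpha+\beta)\xi,\qquad \alpha\xi-\beta=(\gamma-1)(\xi-1).\tag{15}$$

Multiplying the first two identities and comparing with (1) shows that $\mu_*=\gamma^2$. In particular, $\mu_*>1$ exactly when $(\alpha-1)(\beta-1)>1$.

We build test functions from the non-backtracking weights used by Hoory [15]. Let $g_v=\xi$ if $d_v=d_1$, and $g_v=1$ otherwise. Lift each directed edge $e$ of the graph to an edge $(v_0,v_1)$ of $T$. For every non-backtracking path $v_0,v_1,\ldots,v_j$ with $1\le j\le\ell$, set

$$f_e(v_j)=g_{v_j}\prod_{i=1}^{j-1}(d_{v_i}-1)^{-1/2},$$

and set $f_e=0$ elsewhere. The square of the product is the probability of the path under the non-backtracking walk. That walk preserves counting measure on directed edges, so

$$\begin{aligned}\sum_e\|f_e\|^2&=\ell\sum_vd_vg_v^2,\\ \sum_e\langle f_e,L_Tf_e\rangle&=\ell\sum_vd_v^2g_v^2-2(\ell-1)\sum_{uv\in E}g_ug_v\big(\sqrt{d_u-1}+\sqrt{d_v-1}\big).\end{aligned}$$

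The second sum divided by the first is $\nu+O(1/\ell)$, where by (15)

$$\begin{aligned}\nu&=\frac{d_1\xi^2+d_2-2\theta\xi(\alpha+\beta)-2(1-\theta)(\alpha\xi^2+\beta)}{\xi^2+1}\\&=\mu_*-2(1-\theta)(\gamma-1)\frac{(\xi-1)^2}{\xi^2+1}.\end{aligned}$$

Fix $\delta>0$ and take $\ell$ large. The norms and energies of the $f_e$ are bounded independently of $n$, and $\|f_e\|\ge1$. Hence the fraction of the $f_e$ with Rayleigh quotient at most $\nu+\delta$ is bounded away from zero.

Project such a function to the graph by taking its $\ell^2$ norm on each fibre. This preserves the norm and the degree term. By Cauchy–Schwarz it does not decrease the adjacency term, so the Rayleigh quotient does not increase. Each projection is supported within distance $\ell$ of its edge $e$.

We finish as in Nilli's argument [16]. For large $n$, two of these functions have disjoint, non-adjacent supports. Their span shows that $\mu\le\nu+\delta$. This is the required bound, with $c=2(\gamma-1)(\xi-1)^2/(\xi^2+1)$.

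Finally, take a random lift of $K_{d_1,d_2}$. The biadjacency matrix of the base has only one nonzero singular value. By strong convergence, all other singular values $\sigma$ of the lift are at most $\alpha+\beta+o(1)$. The Laplacian eigenvalues are $d_1$ and the roots $z$ of $(d_1-z)(d_2-z)=\sigma^2$. Hence $\mu\ge\mu_*-o(1)$. ∎

## 3. Discussion and open problems

Semi-regular bipartite graphs are extremal in two directions. Together with regular graphs, they are the only admissible base graphs whose lifts reach the speed limit set by their edge types. But among balanced base graphs with the same degrees, their lifts are the slowest.

The hypothesis $\mu_*>1$ in Result 1.4(b) cannot be dropped. Let $B$ be $K_4$ with a path of length three added parallel to each edge. It is balanced, with degrees $(2,6)$. By [17, Theorem 1.1], any positive numbers $y_u$ give

$$\inf\operatorname{spec}L_T\ge\min_u\Big[d_u-\frac1{2y_u}\Big(2-d_u+\sum_{v\sim u}\sqrt{1+4y_uy_v}\Big)\Big].$$

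Take $y=1.7$ on degree 2 and $y=0.8$ on degree 6. The two values are $0.2112\ldots$ and $0.2040\ldots$.

On $B$ itself, the block of $L-0.204$ on the degree-2 vertices is positive definite. Its Schur complement is

$$(5.796-3zw)I-(1+w)A(K_4),\qquad z=1.796,\quad w=1/(z^2-1),$$

which is positive on mean-zero vectors. So $\mu(B)>0.204$. Strong convergence, applied to $6I-L$, now shows that random lifts of $B$ have $\mu\ge0.204-o(1)$, whereas $\mu_*=0.1957\ldots$. By Result 1.4(a), these lifts also mix faster than the bipartite ones. They improve on the $(2,6)$ wiring of [1] in both senses, with the same degrees.

**Challenge 1.** *Find the balanced wiring of highest AC when $\mu_*<1$. Apart from $d_1=2$, only eleven pairs remain: $(3,4),\ldots,(3,12)$, $(4,5)$ and $(4,6)$.*

A balanced graph has $\eta=\theta h_*+(1-\theta)\phi$, and the cut between its two degree classes gives $\mu\le\theta(d_1+d_2)$. Therefore

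$$\eta\le\phi-\frac{\mu}{d_1+d_2}(\phi-h_*).$$

We do not expect this trade-off to be sharp.

**Challenge 2.** *For given degrees and a given lower bound on AC, determine the least possible mixing time.*

**Challenge 3.** *Can the factor $1-\varepsilon$ in Result 1.1(a) be replaced by 1 for some fixed $\varepsilon>0$, with no assumption on AC?*

## References

1. T. Kolokolnikov, It is better to be semi-regular when you have a low degree, arXiv:2112.14289.
2. E. Lubetzky, A. Sly, Cutoff phenomena for random walks on random regular graphs, *Duke Math. J.* 153 (2010).
3. E. Lubetzky, Y. Peres, Cutoff on all Ramanujan graphs, *Geom. Funct. Anal.* 26 (2016).
4. N. Berestycki, E. Lubetzky, Y. Peres, A. Sly, Random walks on the random graph, *Ann. Probab.* 46 (2018).
5. A. Ben-Hamou, E. Lubetzky, Y. Peres, Comparing mixing times on sparse random graphs, arXiv:1707.04784.
6. C. Bordenave, H. Lacoin, Cutoff at the entropic time for random walks on covered expander graphs, arXiv:1812.06769.
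7. G. Conchon-Kerjan, Cutoff for random lifts of weighted graphs, arXiv:1908.02898.
8. O. Häggström, Infinite clusters in dependent automorphism invariant percolation on trees, *Ann. Probab.* 25 (1997).
9. B. Virág, On the speed of random walks on graphs, *Ann. Probab.* 28 (2000).
10. R. Lyons, R. Pemantle, Y. Peres, Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure, *Ergodic Theory Dynam. Systems* 15 (1995).
11. C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, *Ann. of Math.* 190 (2019).
12. U. Haagerup, An example of a non nuclear C\*-algebra, which has the metric approximation property, *Invent. Math.* 50 (1979).
13. C. D. Godsil, B. Mohar, Walk generating functions and spectral measures of infinite graphs, *Linear Algebra Appl.* 107 (1988).
14. G. Brito, I. Dumitriu, K. D. Harris, Spectral gap in random bipartite biregular graphs and applications, *Combin. Probab. Comput.* 31 (2022).
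15. S. Hoory, A lower bound on the spectral radius of the universal cover of a graph, *J. Combin. Theory Ser. B* 93 (2005).
16. A. Nilli, On the second eigenvalue of a graph, *Discrete Math.* 91 (1991).
17. J. Garza-Vargas, A. Kulkarni, Spectra of infinite graphs via freeness with amalgamation, arXiv:1912.10137.
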